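\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{column}}
\newcommand{\im}{\operatorname{image}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{A Resilient Observer for a Distributed Linear System\\
Whose Agents Keep Failing and Rejoining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state of an $n$-dimensional, discrete-time linear system is to be estimated by $m$ agents which broadcast in synchronous rounds over an unknown, arbitrarily switching directed graph. In each round up to $a$ agents are absent and lose their memory, and up to $b$ others have their memory and message overwritten without notice. Both sets may change in every round, so no agent need stay intact for long. Assume that the system matrix is nonsingular, that no quotient of two distinct eigenvalues is a root of unity, and that, for some $\kappa<m$, deleting fewer than $\kappa$ agents destroys neither joint observability nor the strong connectivity of any of the graphs. It is shown that if $a+2b<\kappa$, then after a finite initial period every agent, even one in its first round back, can compute the state exactly. For noise below any level fixed at design time, the error is at most proportional to the noise. The inequality cannot be relaxed. The messages obey time-invariant affine updates and, for $b\ge1$ and fixed $n$ and $\kappa$, consist of $O(m^{(\kappa-a)/(\kappa-a-2b)})$ real numbers. This order is optimal among all observers with affine updates whose coefficients depend only on the agent, the time and the neighbors currently heard. For an arbitrary family of graphs, a necessary and sufficient cut condition is found under which an agent that stays intact long enough can recover the state. For that purpose one scalar per round suffices, given a common round counter. The estimates are extracted from the messages by exhaustive search, except when $b=0$ under the redundancy assumption above, where a matrix inversion is enough.
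\end{abstract}

\section{Introduction}

The hybrid observer of Wang, Liu and Morse \cite{WLM} lets a group of agents estimate the state of a jointly observable linear system while their neighbor graph changes. Its authors also ask for \emph{resilience}: redundancy in the sensors and in the network should keep an observer working when agents drop out. They show that their observer survives a one-time loss of agents, provided what remains is strongly connected and jointly observable. They leave open what happens when agents are lost and regained rapidly and repeatedly.

Repeated failures are harder than permanent ones for two reasons. A returning agent has forgotten what it knew, or worse, holds wrong data and is unaware of it. Moreover, failures that move can sweep through the whole network faster than a measurement can cross it. There is then no agent whose memory can be trusted for as long as it would take to collect the evidence needed to identify the state.

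This paper determines how much redundancy such failures require. Under a mild condition on the sampling period, it is exactly the redundancy needed if the failed agents and the graph never changed. An absence costs one unit, and an unannounced corruption costs two. The motion of the failures does have a price, which is paid in message length. For observers with affine updates this price is determined as well: it is a power of the number of agents, with an exponent that depends on how much redundancy is left over.

\medskip\noindent\textbf{Notation:} We write $\mathbf m=\{1,\dots,m\}$. A prime denotes transposition, $\|\cdot\|$ is the two-norm, and $\col\{\cdot\}$ stacks its arguments. All graphs are directed, have vertex set $\mathbf m$, and have a self-arc at each vertex. Vertex $j$ is a \emph{neighbor} of $i$ if there is an arc from $j$ to $i$. For a graph $\mathbb G$ and a set $\cD\subset\mathbf m$, $\mathbb G[\cD]$ is the set of vertices with a neighbor in $\cD$. It contains $\cD$.

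\subsection{The Problem}\label{prob}

Agent $i\in\mathbf m$ senses the output $y_i$ of the system
\begin{equation}\label{sys}
x(t+1)=Ax(t),\qquad y_i(t)=C_ix(t),\qquad x(t)\in\R^n,\quad t=0,1,\dots
\end{equation}
Some of the $C_i$ may be zero. The following is assumed throughout.

\medskip\noindent\textbf{Nonresonance:} \emph{$A$ is nonsingular, and no quotient of two distinct eigenvalues of $A$ is a root of unity.}\medskip

If \eqref{sys} comes from sampling a continuous-time system, this holds for all but countably many sampling periods. No stability assumption is made. Say that agent $j$ \emph{sees} $\delta\in\R^n$ if the sequence $C_jA^t\delta$ is not identically zero. Let $\nu$ be the largest number of zeros of any such sequence. A theorem of Schmidt \cite{Schmidt} states that if a nonzero complex linear recurrence sequence has nonzero characteristic roots, and no quotient of two distinct roots is a root of unity, then its number of zeros is bounded by a function of its order alone. Thus $\nu$ is bounded by a function of $n$. If the eigenvalues of $A$ are real and positive, Rolle's theorem gives $\nu\le n-1$.

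Communication takes place in synchronous rounds. The neighbor graph in round $t$ is $\mathbb N(t)$, and $\mathcal N_i(t)$ is the set of neighbors of $i$ in it. Each round also has two disjoint sets of agents $\cA(t)$ and $\cB(t)$, with
\begin{equation}\label{budget}
|\cA(t)|\le a,\qquad |\cB(t)|\le b
\end{equation}
and $\cA(-1)=\emptyset$. In round $t$, agent $i$ hears the agents in
\[
\cS_i(t)=\mathcal N_i(t)\setminus\cA(t-1).
\]
It receives their labels and the messages they formed in round $t-1$, and it reads $y_i(t)$. It then produces an estimate $x_i(t)$, a new memory and a new message. Two kinds of failure may follow.
\begin{itemize}
\item If $i\in\cA(t)$, the agent is \emph{absent}. Its memory is erased and its message is not delivered.
\item If $i\in\cB(t)$, the agent is \emph{corrupted}. Its memory and message are replaced by arbitrary values, and nobody is told.
\end{itemize}
Thus $\cA(t)$ contains every agent which is out of service at any moment from exchange $t$ to exchange $t+1$. The set $\cB(t)$ accounts for agents which restart with stale or meaningless data, for false measurements, and for malicious agents. As in \cite{WLM}, messages are broadcast, so all listeners receive the same message from a given agent. The graphs, the sets $\cA(t)$ and $\cB(t)$, and the corrupted values may be chosen with full knowledge of the observer. The agents know the system matrices, the bounds $a$ and $b$, and the design. Their initial memories do not depend on $x(0)$.

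Let $1\le\kappa<m$. A graph is \emph{$\kappa$-connected} if it is strongly connected after the deletion of any set of fewer than $\kappa$ vertices. The system is \emph{$\kappa$-observable} if it is jointly observable after the deletion of any set of fewer than $\kappa$ outputs. Equivalently, every $\delta\ne0$ is seen by at least $\kappa$ agents. These are the redundancy conditions of \cite{WLM}, with $\bar v=\kappa-1$.

An observer is \emph{affine of order $N$} if each agent's memory and message are one vector $z_i(t)\in\R^N$, and $z_i(t)$ is an affine function of $y_i(t)$ and the $z_j(t-1)$, $j\in\cS_i(t)$. The coefficients may depend on $i$, $t$ and $\cS_i(t)$. The estimate $x_i(t)$ may be any function of the same data. The usual consensus-type updates have this form.

By \emph{noise} we mean additive terms in the two equations of \eqref{sys} and in the received messages. The problem is to find observers whose estimates are exact after a finite time when there is no noise, and are accurate when there is.

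\subsection{Background}

Distributed observers for jointly observable systems were constructed for fixed graphs in \cite{PM,WM} and for time-varying graphs in \cite{WLM,MRBS}. The observer of \cite{MRBS} can be made to converge in finite time with one exchange per step. Random activation of agents is studied in \cite{DoLee}. Replacement of agents, modeled as erasure of memory, is studied for the averaging problem in \cite{MH}.

Much is known when the set of faulty agents is \emph{fixed}. A central estimator can correct $b$ false outputs exactly when the system is $(2b+1)$-observable \cite{FTD}, and reliable transmission past $b$ faulty relays requires connectivity $2b+1$ \cite{Dolev}. The works closest to this one are those of Sundaram and Hadjicostis \cite{SH} and of Pasqualetti, Bicchi and Bullo \cite{PBB}. They show that on a fixed, known, $(2b+1)$-connected graph, almost every scalar linear iteration lets a reliable agent overcome a fixed set of $b$ malicious agents by examining its own record of received values. Mitra and Sundaram \cite{MS} give necessary cut conditions for state estimation with malicious agents. They also give inexpensive observers, under graph robustness conditions that are stronger than connectivity. Time-varying graphs with a fixed faulty set are treated in \cite{MRBS,MTD}. All of these methods rely on agents whose memory is never corrupted.

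Faults that move were considered by Ostrovsky and Yung \cite{OY}. For multi-hop networks, broadcast protocols that tolerate moving faulty agents are known for special classes of graphs \cite{BFT}, and moving faulty links are treated in \cite{FP}. We know of no earlier result which attains the fixed-fault threshold when both the faulty agents and the directed graph change in every round. Nor do we know of a sharp bound on message length in this setting.

Several ideas are borrowed. Mixing messages generically and then decoding is the method of \cite{SH} and of network error correction \cite{YC}. The dimension count in Lemma \ref{generic} is of the kind used in \cite{Sontag}. Tracking the growth of an informed set is standard for dynamic networks \cite{KLO}. The impossibility argument for fixed faults is essentially that of \cite{Dolev,MS}, and the recursion in \S\ref{spec} is the information consensus of \cite{BC} with a forgetting factor. The new ingredients are a message made of blocks of graded length, the potential function which analyzes it, and the matching lower bound.

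\subsection{Organization}

The observer is described in \S\ref{obs}. Theorem \ref{T1} states its properties, and Theorem \ref{T2} states that its order is optimal among affine observers. These are the main results. Theorem \ref{T3} gives the exact condition for an arbitrary family of graphs when recovery need not be immediate, and \S\ref{spec} gives a simple observer for $b=0$. The positive results are proved in \S\ref{analysis} and the negative ones in \S\ref{limits}.

\section{Resilient Observer}\label{obs}

Suppose that $a+2b<\kappa<m$, and define the spare redundancy and the window length by
\[
s=\kappa-a-2b\ge1,\qquad \Delta=\left\lceil\frac{2m+\kappa\nu}{s}\right\rceil .
\]
Each private estimator has two parts, a relay and a decoder.

The relay's state is $z_i=\col\{z_{i1},\dots,z_{i\Delta}\}$, where the block $z_{ik}\in\R^{d_k}$ carries information that will be decoded $k$ rounds later. The lengths are defined, for $k=\Delta,\Delta-1,\dots,1$, by
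\begin{equation}\label{lengths}
r_k=\min\{sk+1,\;m-\kappa+s\},\qquad
D_k=2n+2b\sum_{l>k}d_l,\qquad
d_k=\left\lfloor \frac{D_k}{r_k}\right\rfloor+1 .
\end{equation}
Note that $d_1\ge d_2\ge\dots\ge d_\Delta$. The update is
\begin{equation}\label{relay}
z_{ik}(t)=H_{ik}^{\cS}\,\col\{\sigma,\;y_i(t),\;z_{j,k+1}(t-1),\ j\in\cS\},
\end{equation}
where $\cS=\cS_i(t)$ if $k<\Delta$ and $\cS=\emptyset$ if $k=\Delta$. Here $\sigma>0$ is a constant, and there is a separate constant matrix $H_{ik}^{\cS}$ for each $i$, $k$ and $\cS$. The list of all entries of these matrices is denoted by $H$.

The decoder's data in round $t$ are the set $\cS_i(t)$ and the blocks $z_{j1}(t-1)$, $j\in\cS_i(t)$. These blocks depend only on the blocks $z_{jk}(t-k)$, $1\le k\le\Delta$. Call the pair $(j,k)$ a \emph{node of depth $k$}, and call $z_{jk}(t-k)$ its block. A \emph{pattern} $\pi$ is a choice of $\kappa$-connected graphs, and of failure sets satisfying \eqref{budget}, for rounds $t-\Delta,\dots,t$. A \emph{parameter} $\theta$ for $\pi$ consists of a value $\xi$ for $x(t-\Delta)$ and one free block for each corrupted node. A pattern and a parameter together form a \emph{run}. Without noise, the blocks received by agent $i$ in a run have the form
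\[
M_\pi\theta+\sigma g_\pi ,
\]
where $M_\pi$ and $g_\pi$ are determined by $i$, $\pi$ and $H$. Among the patterns which produce the observed set $\cS_i(t)$, agent $i$ finds a run for which this vector is closest to the blocks it actually received. This amounts to finitely many least squares problems. If $\hat\xi$ is the state in that run, the agent sets
\begin{equation}\label{decoder}
x_i(t)=A^\Delta\hat\xi .
\end{equation}

\begin{theorem}\label{T1}
Suppose that the system is nonresonant and $\kappa$-observable, that every $\mathbb N(t)$ is $\kappa$-connected, and that $a+2b<\kappa<m$. For almost every $H$, the observer \eqref{relay}, \eqref{decoder} has the following properties, whatever the initial memories, the graphs and the failures may be.
\begin{enumerate}
\item Without noise, $x_i(t)=x(t)$ for all $i\in\mathbf m$ and $t\ge\Delta$.
\item There is a constant $\gamma$ such that, for each $\bar\epsilon>0$ and all sufficiently large $\sigma$,
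\[
\|x_i(t)-x(t)\|\le\gamma\epsilon
\]
whenever $t\ge\Delta$ and the noise in rounds $t-\Delta,\dots,t$ is bounded by a number $\epsilon\le\bar\epsilon$.
\item If $b\ge1$, the order $N=d_1+\dots+d_\Delta$ satisfies
\[
N\le(n+\Delta)\,(e\Delta)^{2b/s}\exp\Big(\frac{2b\Delta}{m-\kappa+s}\Big).
\]
In particular $N=O(m^{1+2b/s})$, with a constant depending only on $n$ and $\kappa$.
\end{enumerate}
\end{theorem}

Nothing is assumed about the past of agent $i$. It may have been absent or corrupted in every earlier round. The observer needs no round counter, and the error bound involves neither the size of the state nor the size of the corrupted values. Theorem \ref{T3} below shows that the hypothesis $a+2b<\kappa$ cannot be weakened. The exponent $1+2b/s=(\kappa-a)/(\kappa-a-2b)$ cannot be lowered either.

\begin{theorem}\label{T2}
Let $b\ge1$ and $a+2b<\kappa$. Consider the $\kappa$-observable scalar system with $A=\alpha\ne0$, $C_j=1$ for $j\le\kappa$, and $C_j=0$ for $j>\kappa$. There is a constant $c>0$, depending only on $\kappa$, for which the following holds when $m$ is sufficiently large. For every affine observer of order $N<c\,m^{1+2b/s}$ and every $t$, there are two noise-free executions, with $x(0)=0$ and $x(0)=1$, in which agent $m$ has the same data in round $t$. Both executions have $\kappa$-connected graphs and satisfy \eqref{budget}.
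\end{theorem}

For example, tolerating one moving corruption with redundancy three requires an affine observer of order $\Theta(m^3)$. With redundancy four the order is $\Theta(m^2)$.

\subsection{Arbitrary graphs and scalar messages}\label{scalar}

Now let $\mathbb N(t)$ switch arbitrarily within any nonempty family $\mathcal G$ of graphs, and make no redundancy assumption. Define $\kappa_i$ as the smallest size of a set $\cF\subset\mathbf m\setminus\{i\}$ with the following property: for some $\mathbb G\in\mathcal G$, the agents which have a path to $i$ after $\cF$ is deleted from $\mathbb G$, including $i$ itself, are not jointly observable. Put $\kappa_i=\infty$ if there is no such set. This index refers only to fixed graphs and permanent losses.

Suppose the agents know the round number, and redefine $\Delta=2n+(\nu+3)m+1$. Let each agent broadcast the single number
\begin{equation}\label{scalarrelay}
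z_i(t)=H_{i,\,t\bmod\Delta}^{\cS}\,\col\{\sigma,\;y_i(t),\;z_j(t-1),\ j\in\cS\},\qquad \cS=\cS_i(t),
\end{equation}
where the $H_{i\tau}^{\cS}$ are row vectors. Each agent also keeps a private record of what it heard and measured in rounds $t-\Delta,\dots,t-1$. It fits a run to this record as before and uses \eqref{decoder}. Patterns now use graphs from $\mathcal G$ and include the set $\cA(t-\Delta-1)$. The parameter now also includes the numbers $z_j(t-\Delta-1)$, $j\in\mathbf m$.

\begin{theorem}\label{T3}
Suppose that the system is nonresonant.
\begin{enumerate}
\item For almost every $H$, conclusions 1 and 2 of Theorem \ref{T1} hold for the observer \eqref{scalarrelay} at every agent $i$ with $a+2b<\kappa_i$, and at every time $t\ge\Delta$ such that $i$ was neither absent nor corrupted in rounds $t-\Delta,\dots,t-1$.
\item If $a+2b\ge\kappa_i$, there is a $\delta\ne0$ with the following property. Every deterministic observer, of any form, has two noise-free executions with $x(t)=0$ and $x(t)=A^t\delta$ in which agent $i$ never fails and produces identical estimates.
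\end{enumerate}
\end{theorem}

In the second case agent $i$ cannot obtain the state in finite time, or at an arbitrarily fast exponential rate. If no eigenvalue of $A$ lies inside the unit circle, it cannot obtain the state even asymptotically. For the system in Theorem \ref{T2} we have $\kappa_m\le\kappa$ on any graph, so the threshold in Theorem \ref{T1} is sharp.

\subsection{A special case}\label{spec}

When $b=0$, no search is needed. Let agent $i$ broadcast a symmetric matrix $\Omega_i$ and a vector $\omega_i$, updated by
\begin{align}
\Omega_i(t)&=C_i'C_i+\frac{\mu}{|\cS_i(t)|}\sum_{j\in\cS_i(t)}(A^{-1})'\,\Omega_j(t-1)\,A^{-1},\label{Om}\\
\omega_i(t)&=C_i'y_i(t)+\frac{\mu}{|\cS_i(t)|}\sum_{j\in\cS_i(t)}(A^{-1})'\,\omega_j(t-1),\label{om}
\end{align}
and let $x_i(t)=\Omega_i(t)^{-1}\omega_i(t)$ when the inverse exists. The initial $\Omega_i$ are positive semidefinite. The number $\mu>0$ is chosen so that $\mu\|A^{-1}\|<1$ and $\mu\|A^{-1}\|^2<1$.

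\begin{proposition}\label{P1}
Suppose that the hypotheses of Theorem \ref{T1} hold with $b=0$. Then $\Omega_i(t)$ is invertible for all $i$ and all $t\ge m+\kappa\nu$. Without noise, $x_i(t)-x(t)=O((\mu\|A^{-1}\|)^t)$, and this error is zero for $t\ge m+\kappa\nu$ if the $\Omega_j$ and $\omega_j$ start at zero. Bounded process and measurement noise give bounded errors.
\end{proposition}

Thus the redundancy assumed in \cite{WLM} for a one-time loss of $\bar v$ agents is enough, at any convergence rate, when a different set of $\bar v$ agents is lost in every round. The order $n(n+3)/2$ of this observer does not depend on $m$, which shows that Theorem \ref{T2} needs $b\ge1$.

\section{Analysis}\label{analysis}

The main task is to show that two runs with different states give different data to every agent. Redundancy makes the set of nodes which can tell the runs apart grow. Corruption shrinks this set directly. It also does so indirectly, because an earlier corruption can be tuned to cancel a difference later on. The first two lemmas measure the growth and the shrinkage.

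\begin{lemma}\label{expand}
If $\mathbb G$ is $\kappa$-connected and $\cD\neq\emptyset$, then $|\mathbb G[\cD]|\ge\min\{m,|\cD|+\kappa\}$.
\end{lemma}

\begin{proof}
If $\mathbb G[\cD]\ne\mathbf m$, deleting $\mathbb G[\cD]\setminus\cD$ leaves no path from $\cD$ to the other remaining vertices. Hence $|\mathbb G[\cD]\setminus\cD|\ge\kappa$.
\end{proof}

Take $\sigma=1$ for now, and consider two noise-free runs. The \emph{input} of a node is the set $\cS$ in \eqref{relay} together with the column which $H_{jk}^{\cS}$ multiplies. A node is \emph{exposed} if its inputs in the two runs differ. It is a \emph{collision} if it is exposed, is absent in neither run, and has the same block in both. A collision may be a corrupted node. Let $p_k$ be the number of collisions of depth $k$.

\begin{lemma}\label{generic}
For almost every $H$, every pair of runs satisfies
\begin{equation}\label{credit}
\sum_{k=K}^{\Delta}p_kd_k\le 2n+2b\sum_{k=K}^{\Delta}d_k,\qquad K=1,\dots,\Delta .
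\end{equation}
\end{lemma}

\begin{proof}
Fix two patterns, a depth $K$, and a set $\cP$ of nodes of depth at least $K$, absent in neither pattern, such that $\sum_{(j,k)\in\cP}d_k$ exceeds the right side of \eqref{credit}. There are finitely many such choices. It therefore suffices to show that the values of $H$ for which some parameters make every node of $\cP$ a collision form a null set.

The relevant variables are $H$, the two states $\xi^1,\xi^2$, and the free blocks of depth at least $K$ in the two runs. Their number is at most $\dim H$ plus the right side of \eqref{credit}. Attach to node $(j,k)$ the matrices $H_{jk}^{\cS}$ and its free blocks, if it has any. Different nodes have different attached variables. The inputs of a node are polynomials in $\xi^1$, $\xi^2$ and the variables attached to deeper nodes.

Suppose $(j,k)\in\cP$ is a collision. We claim that the equality of its two blocks can be solved for $d_k$ of its attached variables, which we call its pivot. If the node is corrupted in one of the runs, the free block in that run is a pivot. Otherwise the equality reads
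\[
H_{jk}^{\cS^1}\phi^1=H_{jk}^{\cS^2}\phi^2,
\]
where $(\cS^1,\phi^1)\ne(\cS^2,\phi^2)$ are the inputs. If $\cS^1=\cS^2$, some entry of $\phi^1-\phi^2$ is nonzero, and the corresponding column of $H_{jk}^{\cS^1}$ is a pivot. If $\cS^1\ne\cS^2$, the first column of $H_{jk}^{\cS^1}$ is a pivot, since the first entry of $\phi^1$ is $1$.

There are finitely many ways to choose the pivots. For each of them, solve for the pivots in order of decreasing depth. This expresses $H$ as a rational function of the remaining variables, on the open set where the denominators are nonzero. By the choice of $\cP$, there are fewer than $\dim H$ remaining variables. The image of such a map is a null set.
\end{proof}

Fix $H$ as in Lemma \ref{generic}, and suppose that $\delta=\xi^1-\xi^2\ne0$. Let $\cE_k$ be the set of $j$ for which $(j,k)$ is exposed. Let $\cD_k$ be the set of $j$ for which $(j,k)$ is not absent in run 1, and is either absent in run 2 or has different blocks in the two runs. Put $\cD_{\Delta+1}=\emptyset$. Let $\mathbb G_k$ be the graph of run 1 in round $t-k$, and let $\cJ_k=\{j:C_jA^{\Delta-k}\delta\ne0\}$. Then for $1\le k\le\Delta$,
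\begin{equation}\label{spread}
\cE_k\supset\mathbb G_k[\cD_{k+1}]\cup\cJ_k,\qquad |\cD_k|\ge|\cE_k|-a-p_k .
\end{equation}
Indeed, an agent in $\cJ_k$ has different measurements in the two runs. An agent with a neighbor $l\in\cD_{k+1}$ in $\mathbb G_k$ hears $l$ in run 1, while in run 2 it either does not hear $l$ or receives a different block from $l$. This proves the inclusion. The inequality holds because an exposed node which is not counted in $\cD_k$ is either absent in run 1 or a collision.

\begin{lemma}\label{separate}
Under the hypotheses of Theorem \ref{T1}, two runs with $\xi^1\ne\xi^2$ give different data to the decoder of every agent.
\end{lemma}

\begin{proof}
Choose $\kappa$ agents which see $\delta$, and let $\zeta_k$ be the number of them outside $\cJ_k$. Then $\sum_k\zeta_k\le\kappa\nu$. Put $u_k=m-|\cD_k|$. If $u_{k+1}<m$, Lemma \ref{expand} gives $m-|\cE_k|\le\max\{0,u_{k+1}-\kappa\}$. If $u_{k+1}=m$, then $m-|\cE_k|\le m-|\cJ_k|\le u_{k+1}-\kappa+\zeta_k$. Let $\zeta_k^*$ equal $\zeta_k$ when $u_{k+1}=m$, and $0$ otherwise. By \eqref{spread},
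\begin{equation}\label{urec}
u_k\le\max\{0,\;u_{k+1}-\kappa+\zeta_k^*\}+a+p_k .
\end{equation}

For $1\le k\le\Delta+1$ define
\[
c_k=2n+\sum_{l=k}^{\Delta}(2b-p_l)d_l,\qquad \beta_k=u_k+\frac{c_k}{d_k},
\]
with $d_{\Delta+1}=d_\Delta$. The number $c_k$ may be thought of as the freedom which the corruptions have accumulated and not yet spent on collisions. Lemma \ref{generic} says that $c_k\ge0$, so $u_k\le\beta_k$. Also $c_{k+1}\le D_k<r_kd_k$ by \eqref{lengths}.

Add the identity $c_k/d_k=c_{k+1}/d_k+2b-p_k$ to \eqref{urec}, and use $a+2b=\kappa-s$ and $d_k\ge d_{k+1}$. The collisions cancel, and we obtain
\begin{equation}\label{brec}
\beta_k\le\max\Big\{\kappa-s+\frac{D_k}{d_k},\;\;\beta_{k+1}-s+\zeta_k^*\Big\}.
\end{equation}
The first term in the maximum is strictly less than
\[
B_k=\kappa-s+r_k=\min\{\kappa+1+s(k-1),\;m\}.
\]
Suppose $\beta_{k+1}<B_{k+1}$ for some $k<\Delta$. Then $u_{k+1}<m$, so $\zeta_k^*=0$. Since $B_{k+1}-s\le B_k$, it follows from \eqref{brec} that $\beta_k<B_k$.

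We claim that $\beta_1<B_1=\kappa+1$. If not, the implication just proved shows that $\beta_k\ge B_k$ for every $k\le\Delta$. Then \eqref{brec} forces $\beta_k\le\beta_{k+1}-s+\zeta_k$ for every such $k$. Now $\beta_{\Delta+1}=m+2n/d_\Delta<m+r_\Delta\le2m$. Summing gives
\[
\beta_1<2m-s\Delta+\kappa\nu\le0,
\]
which is a contradiction.

Hence $u_1\le\kappa$, that is, $|\cD_1|\ge m-\kappa\ge1$. By Lemma \ref{expand}, every agent has a neighbor $l\in\cD_1$ in the graph of run 1 in round $t$. It hears $l$ in run 1. In run 2 it either does not hear $l$ or receives a different block.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\pi$ be the true pattern. Let $\theta$ consist of $\xi=x(t-\Delta)$ and the blocks actually written at the corrupted nodes. The blocks received by agent $i$ differ from $M_\pi\theta+\sigma g_\pi$ by a linear function of the noise in the window. Its norm is at most $c_0\epsilon$, where $c_0$ depends only on the system and on $H$. The run $(\hat\pi,\hat\theta)$ selected by the decoder fits at least as well as the true one. Therefore
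\begin{equation}\label{fit}
\|M\vartheta+\sigma g\|\le2c_0\epsilon,
\end{equation}
where $M=[\,M_\pi\ \ {-M_{\hat\pi}}\,]$, $g=g_\pi-g_{\hat\pi}$ and $\vartheta=\col\{\theta,\hat\theta\}$. Only finitely many pairs $(M,g)$ can occur.

If $g\notin\im M$, the left side of \eqref{fit} is at least $\sigma$ times the distance from $g$ to $\im M$. This case is impossible when $\epsilon=0$. It is also impossible when $\epsilon\le\bar\epsilon$ and $\sigma$ is large enough.

If $g\in\im M$, the solutions $\vartheta_0$ of $M\vartheta_0+\sigma g=0$ form a nonempty affine subspace. By Lemma \ref{separate}, applied to $\vartheta_0/\sigma$, the two states in any such solution are equal. By \eqref{fit}, $\vartheta$ lies within $2c_0\|M^\dagger\|\epsilon$ of this subspace, where $M^\dagger$ is the pseudoinverse. Thus $\|\xi-\hat\xi\|\le4c_0\|M^\dagger\|\epsilon$. Since $x(t)-A^\Delta\xi$ is a linear function of the process noise in the window, conclusions 1 and 2 follow.

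For conclusion 3, put $D_0=2n+2bN$. From \eqref{lengths}, $D_{k-1}=D_k+2bd_k\le(1+2b/r_k)D_k+2b$. Hence
\[
2bN\le D_0\le(2n+2b\Delta)\exp\Big(2b\sum_{k=1}^\Delta\frac1{r_k}\Big),
\qquad
\sum_{k=1}^\Delta\frac1{r_k}\le\frac{1+\ln\Delta}{s}+\frac{\Delta}{m-\kappa+s}.
\]
This is the stated bound. For fixed $n$ and $\kappa$ the number $\nu$ is bounded, so $\Delta=O(m)$ and $\Delta/(m-\kappa+s)=O(1)$.
\end{proof}

\subsection{Scalar messages}

\begin{proof}[Proof of Theorem \ref{T3}, part 1]
The block of node $(j,k)$ is now the number $z_j(t-k)$. The nodes of one window use distinct rows $H_{j\tau}^{\cS}$, because their times are distinct modulo $\Delta$. The proof of Lemma \ref{generic} therefore applies to each of the $\Delta$ values of $t\bmod\Delta$, with $d_k=1$ and with $m$ additional parameters in each run. For almost every $H$ it gives
\[
\sum_{k=1}^\Delta p_k\le2n+2m+2b\Delta .
\]
The relations \eqref{spread} hold unchanged.

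Suppose that two runs with $\delta=\xi^1-\xi^2\ne0$ give agent $i$ the same record. Then $i\notin\cE_k$ for all $k$. Let $\cJ$ be the set of agents which see $\delta$, and put $\zeta_k=|\cJ\setminus\cJ_k|$, so that $\sum_k\zeta_k\le m\nu$. Since $\Delta>\nu$, we have $i\notin\cJ$. Consider
\[
\cF_k=(\mathbb G_k[\cD_{k+1}]\cup\cJ)\setminus\cD_{k+1}.
\]
Agent $i$ belongs to neither $\cF_k$ nor $\cD_{k+1}$. A path in $\mathbb G_k$ from $\cJ$ to $i$ either starts in $\cF_k$, or starts in $\cD_{k+1}$ and enters $\cF_k$ when it first leaves $\cD_{k+1}$. So after $\cF_k$ is deleted, no agent with a path to $i$ sees $\delta$. Thus $|\cF_k|\ge\kappa_i$. If $\kappa_i=\infty$, this is already a contradiction. Otherwise \eqref{spread} gives
\[
|\cD_k|\ge|\cD_{k+1}|+\kappa_i-\zeta_k-a-p_k .
\]
Summing over $k$,
\[
m\ge|\cD_1|\ge(\kappa_i-a-2b)\Delta-m\nu-2n-2m\ge m+1,
\]
again a contradiction. Hence the record determines $\xi$.

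An agent which did not fail during the window holds its true record. For each pattern, the numerical part of that record has the form $M_\pi\theta+\sigma g_\pi$ plus a linear function of the noise. The argument based on \eqref{fit} completes the proof.
\end{proof}

\subsection{Special case}

\begin{proof}[Proof of Proposition \ref{P1}]
Every vertex of a $\kappa$-connected graph has at least $\kappa+1$ neighbors, so $\cS_i(t)$ is nonempty. Fix $t\ge m+\kappa\nu$ and put $t_0=t-m-\kappa\nu$. Replacing all $\Omega_j(t_0-1)$ by zero can only decrease $\Omega_i(t)$ in the semidefinite order. Make this replacement.

For $\delta\ne0$, let $\cD(\tau)$ be the set of $j\notin\cA(\tau)$ with $(A^\tau\delta)'\Omega_j(\tau)A^\tau\delta>0$. Choose $\kappa$ agents which see $\delta$. In one of the rounds $t_0,\dots,t_0+\kappa\nu$, all of them have $C_jA^\tau\delta\ne0$. In that round $\cD(\tau)\ne\emptyset$, because $a<\kappa$. From then on, \eqref{Om} and Lemma \ref{expand} give
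\[
|\cD(\tau+1)|\ge\min\{m,|\cD(\tau)|+\kappa\}-a\ge\min\{m-a,\;|\cD(\tau)|+1\}.
\]
Thus $|\cD(t-1)|\ge m-a$, and in round $t$ every agent has a neighbor in $\cD(t-1)$. As $\delta$ was arbitrary, $\Omega_i(t)$ is positive definite. There are finitely many choices of graphs and absences in the window, so the original $\Omega_i(t)^{-1}$ are uniformly bounded. The $\Omega_i(t)$ are bounded as well, because $\mu\|A^{-1}\|^2<1$.

Put $\eta_i=\omega_i-\Omega_ix$, so that $x_i-x=\Omega_i^{-1}\eta_i$. With process noise $w$ and measurement noise $v_i$, equations \eqref{Om} and \eqref{om} give
\[
\eta_i(t)=C_i'v_i(t)+\frac{\mu(A^{-1})'}{|\cS_i(t)|}\sum_{j\in\cS_i(t)}\big(\eta_j(t-1)-\Omega_j(t-1)A^{-1}w(t-1)\big).
\]
In each round the largest $\|\eta_j\|$ contracts by the factor $\mu\|A^{-1}\|$, up to a term proportional to the noise. All the assertions follow.
\end{proof}

\section{Limits of Resilience}\label{limits}

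The threshold is forced by failures which do not move at all.

\begin{proof}[Proof of Theorem \ref{T3}, part 2]
Take $\mathbb G$ and $\cF$ as in the definition of $\kappa_i$, with $|\cF|\le a+2b$. Let $\cR$ be the set of agents with a path to $i$ after $\cF$ is deleted, and let $\delta\ne0$ be seen by none of them. Partition $\cF$ into sets $\cF_0,\cF_1,\cF_2$ of sizes at most $a,b,b$.

Define two executions together, round by round. Both use the graph $\mathbb G$, and in both the agents of $\cF_0$ are always absent. In the first, $x(0)=0$, and each agent of $\cF_1$ is given the memory and message which it computes in the second. In the second, $x(0)=\delta$, and each agent of $\cF_2$ is given the memory and message which it computes in the first.

The agents of $\cR$ measure zero in both executions, and all their neighbors lie in $\cR\cup\cF$. By induction on $t$, they have the same memories, messages and estimates in both.
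\end{proof}

The bound on the order uses moving failures and a moving graph. They are constructed backward in time, so as to annihilate every linear functional with which the agent could detect the state.

\begin{proof}[Proof of Theorem \ref{T2}]
The two executions will have the same graphs and the same absences. The difference $e_j(\tau)$ between their values of $z_j(\tau)$ then obeys the linear part of the update. It starts at zero and is driven by the difference of the measurements, which enters only at the agents $1,\dots,\kappa$. Call these agents the sensors.

In each round $t-k$ we may also add arbitrary vectors to the $e_j(t-k)$ for $j$ in a set $\cX_k$ of $2b$ agents. This is done by corrupting $b$ of them in one execution and the other $b$ in the other. Let $V$ be the space of the vectors received by agent $m$ in round $t$. The difference of these vectors in the two executions is $g+Lf$, where $g\in V$ is the response to the measurements and $f$ lists the added vectors. It suffices to arrange that $g\in\im L$. Equivalently, every linear functional $\varphi$ on $V$ with $\varphi L=0$ should satisfy $\varphi g=0$.

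For a functional $\varphi$, let $\varphi_{kj}$ be the row vector which describes how a vector added to $e_j(t-k)$ affects the value of $\varphi$. Put $\varphi_k=(\varphi_{kj})_{j\in\mathbf m}$. Then $\varphi_{k+1}$ is obtained from $\varphi_k$ by the transpose of the linear update in round $t-k$. The condition $\varphi L=0$ says that $\varphi_{kj}=0$ for all $k$ and all $j\in\cX_k$. Finally, $\varphi g=0$ if $\varphi_{kj}=0$ for all $k$ and all sensors $j$.

Put $h=\lfloor(m-2\kappa)/(2s)\rfloor$. For $k=1,\dots,2h$ we choose $\mathbb N(t-k+1)$, $\cA(t-k)$ and $\cX_k$, together with a set $\cR_k$ of $1+sk$ agents that are not sensors. They will have the following property. If $\varphi_l$ vanishes on $\cX_l$ for all $l\le k$, then $\varphi_k$ is supported on $\cR_k$. Let $\rho_k$ be the dimension of the space of these $\varphi_k$. Start with $\cR_0=\{m\}$ and $\rho_0=\dim V$.

Given $\cR_{k-1}$, choose a set $\cK$ of $\kappa$ agents which are not sensors and are not in $\cR_{k-1}$. This is possible for $k\le2h$. Let $\mathbb N(t-k+1)$ be the complete graph with the arcs from outside $\cR_{k-1}\cup\cK$ into $\cR_{k-1}$ removed. Each vertex of $\cK$ has arcs to and from all vertices, so this graph is $\kappa$-connected. For $k=1$ it gives $\rho_0\le(\kappa+1)N$. Let $\cA(t-k)$ consist of $a$ members of $\cK$.

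The vectors $\varphi_k$ which come from functionals meeting the earlier conditions form a space of dimension at most $\rho_{k-1}$. They are supported on $(\cR_{k-1}\cup\cK)\setminus\cA(t-k)$, a set of $1+sk+2b$ agents. Now if a space of dimension $\rho\ge1$ is supported on $w$ agents, the ranks of its $w$ coordinate projections sum to at least $\rho$. So for some agent, requiring that agent's component to vanish lowers the dimension by at least $\max\{1,\rho/w\}$ and leaves a support of $w-1$ agents. Do this $2b$ times, choosing arbitrarily once the dimension is zero. Let $\cX_k$ be the set of chosen agents, and let $\cR_k$ be the remaining $1+sk$ agents. The factors $1-1/w$ telescope, and we obtain
\begin{equation}\label{ranks}
\rho_k\le\frac{1+sk}{1+sk+2b}\,\rho_{k-1},\qquad \rho_k\le\max\{0,\;\rho_{k-1}-2b\}.
\end{equation}

If the construction reaches round $0$, or if $\rho_{2h}=0$, then every $\varphi$ with $\varphi L=0$ has zero components at all sensors in all rounds. In that case we are done, using complete graphs and no failures in any earlier rounds.

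Otherwise $\rho_{2h}\ge1$. The second inequality in \eqref{ranks} then gives $\rho_h\ge2bh$, and the first gives
\[
(\kappa+1)N\ge\rho_0\ge2bh\prod_{k=1}^h\Big(1+\frac{2b}{1+sk}\Big).
\]
The logarithm of the product is $(2b/s)\ln h+O(1)$, and $h\ge m/(4s)$ for large $m$. Therefore $N\ge c\,m^{1+2b/s}$ for some $c>0$ depending only on $\kappa$, contrary to the hypothesis.
\end{proof}

The nonresonance assumption cannot simply be dropped. Let $m=3$, let $A$ be the rotation of the plane by a quarter turn, let $C_1=[1\ 0]$, $C_2=[0\ 1]$ and $C_3=0$, and use the complete graph. The system is $2$-observable and the graph is $2$-connected, so one permanent loss is harmless. But if $x(0)=[1\ 0]'$, exactly one agent has a nonzero measurement in each round. If that agent is always the absent one, agent $3$ cannot distinguish $x$ from zero.

\section{Concluding Remarks}

For a nonresonant system with synchronous broadcasts, rapid and repeated failures need no more redundancy than permanent ones. An agent which stays intact for long enough can recover the state from scalar messages exactly when $a+2b<\kappa_i$. Under the redundancy conditions of \cite{WLM}, every agent can recover it at once. When $b\ge1$, an affine observer needs order $\Theta(m^{(\kappa-a)/(\kappa-a-2b)})$ to guarantee this.

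For $b\ge1$ these results establish what is possible and do not yet give a practical design. The decoders search over exponentially many patterns, the relays store one matrix for each possible set of neighbors, and no explicit bounds have been obtained for $\gamma$ or $\sigma$. It remains open whether efficient decoding is possible at the threshold, and whether well-conditioned nonlinear relays can use shorter messages than affine ones. Unsynchronized rounds, and corrupted agents which send different messages to different listeners, are not covered here.

\end{document}
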